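\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Fair Checkpoint Sort: Provably Near-Optimal Score-Weighted Fair Ranking with Continuous Sensitive Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous Pairwise Parity asks that a ranking have small Kendall correlation with a continuous protected attribute. Ferrara, Vitale, Miyauchi and Bonchi showed that their Fair Bubble Sort (FBS) finds the closest such ranking when all inversions cost the same. When an inversion costs the score gap of its two items, no constant-factor approximation was known. We give a deterministic algorithm whose output meets the fairness constraint, is exactly optimal for the unweighted Kemeny distance, and is at the same time within a factor $1+\eps$ of optimal for the score-weighted distance. It runs in time $(1/\eps)^{O(1/\eps)}n^6$, for arbitrary scores and fairness thresholds. We also prove that the weighted problem is strongly NP-hard, so it has neither an exact polynomial algorithm nor a fully polynomial approximation scheme unless P${}={}$NP. Finally, we disprove the conjecture that FBS is a $2$-approximation for the scores $1,\dots,n$: its worst-case ratio is $\Theta(\sqrt n)$.
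\end{abstract}

\section{Introduction}

Rankings of job applicants, borrowers and students often have to be fair with respect to a numerical attribute such as age. To avoid cutting such an attribute into groups, Ferrara et al.~\cite{fbs} proposed \emph{Continuous Pairwise Parity} (CPP), a bound on the Kendall correlation between position and attribute. Their main theorem states that a greedy sequence of adjacent swaps, Fair Bubble Sort (FBS), satisfies this bound while inverting as few pairs of the score-based ranking as possible.

Many rankings attain this minimum, and they can differ greatly in utility, because inverting two near-equal candidates matters less than inverting a strong and a weak one. For this reason the experiments of~\cite{fbs} charge each inversion its score gap. The theory for that objective is much weaker. The only general guarantee is the ratio of the largest gap to the smallest, which is at least $n-1$. A constant ratio is proved for one family of instances, and a ratio of $2$ is conjectured for equally spaced scores.

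In this paper we extend the optimality theorem to the weighted objective. The extension loses a factor $1+\eps$, and we show that this loss is unavoidable unless P${}={}$NP. The main structural fact is that every instance has a single relevant scale of score gaps. Much larger gaps need never be inverted, and much smaller score differences can be ignored.

\spara{Paper Contributions.}
\begin{enumerate}
\item We propose \textbf{Fair Checkpoint Sort (FCS)}. Its output satisfies the CPP constraint, is \emph{exactly optimal} for the unweighted Kemeny distance, and is \emph{$(1+\eps)$-optimal} for the score-weighted distance (Theorem~\ref{thm:main}). It runs in time $(1/\eps)^{O(1/\eps)}n^6$ (Proposition~\ref{prop:time}).
\item We prove that the weighted problem is \emph{strongly NP-hard}, even when perfect fairness is required (Theorem~\ref{thm:hard}). Hence the dependence on $1/\eps$ cannot be made polynomial unless P${}={}$NP.
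\item We show that the worst-case ratio of FBS for the scores $1,\dots,n$ is $\Theta(\sqrt n)$ (Theorem~\ref{thm:fbs}). This refutes the conjectured bound $2$ and improves the proved bound $n-1$.
\end{enumerate}

\section{Related Work}

\spara{Fair Ranking.}
For categorical attributes and representation constraints on prefixes, a closest fair ranking in the unweighted Kendall distance can be found in polynomial time~\cite{cdks}; matroid versions are studied in~\cite{ando}. Pairwise notions of fairness appear in~\cite{kuhlman,narasimhan}. Cui et al.~\cite{xorder} post-process for a pairwise notion by dynamic programming over interleavings of the protected groups. FCS also interleaves sorted lists, but its lists are score classes and there can be up to $n$ of them.

\spara{Continuous Sensitive Attributes.}
The problem we study is due to~\cite{fbs}, which to our knowledge contains the best previous guarantees. Besides unweighted optimality, these are the ratio $w_{\max}/w_{\min}$ of the extreme pair weights \cite[Proposition~2]{fbs} and an asymptotic ratio $(1+\sqrt2)/2$ in one special case \cite[Proposition~3]{fbs}. That case has scores $1,\dots,n$, attribute equal to score, perfect fairness, and $n$ a power of two. With equally spaced scores and attribute equal to score, the limiting trade-off is the one between Kendall's $\tau$ and Spearman's $\rho$, which was determined in~\cite{spt}.

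\spara{Kemeny Aggregation.}
Kemeny aggregation is NP-hard for four voters~\cite{dwork} and even for three~\cite{peters}, and it has a polynomial-time approximation scheme~\cite{kms}. We borrow several standard tools: shifted grids~\cite{hm}, dynamic programming over prefixes close to a reference ranking~\cite{bm}, the comparison of footrule and Kendall distances~\cite{dg}, and the simulation of weights by many copies of an item, as in hardness proofs for tournaments~\cite{alon}.

\spara{Bridging the Gap.}
These results do not settle the weighted CPP problem. The scheme of~\cite{kms} has no side constraint. Moving the constraint into the objective does not suffice, since the optimal cost need not be convex in the fairness level. The hardness proofs for aggregation use several freely chosen input rankings, whereas here there is only one attribute order and a cost that is linear in the positions.

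\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{fbs}. A set $U$ of $n$ items carries scores $s:U\to\mathbb R_+$ and attributes $a:U\to\mathbb R_+$. As in~\cite{fbs}, both maps are injective. A ranking is a bijection $r:U\to[n]$, and $u$ \emph{precedes} $v$ if $r(u)<r(v)$. The ranking $r_s$ lists the items by decreasing score.

\spara{Kemeny distance.}
The \emph{gap} of a pair $\{u,v\}$ is $|s(u)-s(v)|$. Let $\Inv(r)$ be the set of pairs that $r$ and $r_s$ order differently, called the \emph{inversions} of $r$. Up to normalizing constants, which we drop, the unweighted Kemeny distance from $r_s$ is $|\Inv(r)|$, and the weighted one is the \emph{cost}
\[
c(r):=\sum_{\{u,v\}\in\Inv(r)}|s(u)-s(v)|=\sum_{r(u)<r(v)}\bigl(s(v)-s(u)\bigr)^+ .
\]

\spara{Continuous Pairwise Parity (CPP).}
A pair is \emph{ascending} in $r$ if its earlier item has the smaller attribute. Let $N_\nearrow(r)$ count the ascending pairs and $N_\searrow(r)$ the others, and put $\Delta(r):=|N_\nearrow(r)-N_\searrow(r)|$ and $\Delta_0:=\Delta(r_s)$. The fairness of $r$ is $\phi(r):=1-\Delta(r)/\binom n2$. For $\psi\in[0,1]$, the requirement $\phi(r)\ge\psi$ is read as
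\[
\Delta(r)\le\Delta^*:=\max\Bigl\{\Bigl\lfloor(1-\psi)\tbinom n2\Bigr\rfloor,\ \Delta_0\bmod 2\Bigr\}.
\]
The second term is the parity correction of~\cite{fbs}, and it matters only when no ranking has $\phi(r)\ge\psi$. A ranking with $\Delta(r)\le\Delta^*$ is \emph{feasible}.

\begin{problem}\label{prob:main}
Given $s$, $a$ and $\psi$, find a feasible ranking minimizing $|\Inv(r)|$ (the unweighted problem) or $c(r)$ (the weighted problem).
\end{problem}

\spara{Gain.}
After reversing the attribute order if needed, we assume $N_\nearrow(r_s)\ge N_\searrow(r_s)$. We also assume that $r_s$ is infeasible, since otherwise it is the answer. The \emph{gain} of $r$ is $g(r):=N_\nearrow(r_s)-N_\nearrow(r)$, so that $\Delta(r)=|\Delta_0-2g(r)|$. Put $K^*:=\lceil(\Delta_0-\Delta^*)/2\rceil\ge1$. Every feasible ranking has gain at least $K^*$, and every ranking of gain exactly $K^*$ is feasible.

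A pair is \emph{eligible} if it is ascending in $r_s$, and $\nu(t)$ is the number of eligible pairs of gap at most $t$. The gain equals the number of eligible inversions minus the number of other inversions. A ranking is \emph{clean} if all its inversions are eligible. In a clean ranking $|\Inv(r)|=g(r)$, and the ascending pairs are exactly the eligible pairs that are not inverted. For integers $k\le N_\nearrow(r_s)$ let
\[
f(k):=\min\{c(r):g(r)\ge k\},\qquad \OPT:=f(K^*).
\]
The function $f$ is non-decreasing and vanishes for $k\le0$. A ranking is \emph{efficient} if $c(r)=f(g(r))$.

\section{Method}\label{sec:method}

A ranking is determined by its chain of prefixes, so Problem~\ref{prob:main} can be solved by dynamic programming over all $2^n$ subsets of $U$. FCS runs this dynamic program on a small family of subsets. Fix $\eps\in(0,1/2]$ and set
\[
C_0:=3315,\quad \eta:=\frac{\eps}{6C_0},\quad \delta:=\frac{\eta^2}{16},\quad w:=\Bigl\lceil\frac{2C_0}{\eta}\Bigr\rceil,\quad
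\mathcal G:=\{0\}\cup\{\lceil(1+\delta)^j\rceil:j=0,1,\dots\}.
\]
Given a \emph{scale} $\mu>0$ and a \emph{shift} $\theta$, put $h:=\eta\mu$ and split the items into \emph{classes}
\[
Q_i:=\{u:\lfloor(s(u)-\theta)/h\rfloor=i\},\qquad i\in\mathbb Z.
\]

\begin{definition}[Checkpoint]
A set $S\subseteq U$ is a \emph{checkpoint} if, for every $j$, the set $S\cap Q_j$ consists of the $|S\cap Q_j|$ items of $Q_j$ with the largest attributes, and there is a non-empty \emph{pivot} class $Q_i$ such that
\[
|Q_j\setminus S|\in\mathcal G\ \text{ for } j>i,\qquad |Q_j\cap S|\in\mathcal G\ \text{ for } j<i,
\]
where these numbers are zero whenever $|j-i|>w$.
\end{definition}

Both $\emptyset$ and $U$ are checkpoints. A chain of checkpoints $\emptyset=S_0\subseteq\dots\subseteq S_m=U$ defines a \emph{checkpoint ranking}, which lists the blocks $S_1\setminus S_0,\ S_2\setminus S_1,\dots$ in turn, each by decreasing score. Its cost and gain are sums over the steps of the chain. The step from $S$ to $S'$ contributes
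\[
c(S,S'):=\sum\bigl(s(u)-s(v)\bigr),\qquad g(S,S'):=\sum\operatorname{sign}\bigl(a(v)-a(u)\bigr),
\]
where both sums range over $v\in S'\setminus S$ and $u\notin S'$ with $s(u)>s(v)$.

\begin{algorithm}[h]
\caption{Fair Checkpoint Sort (FCS)}\label{alg:fcs}
\begin{algorithmic}[1]
\Require scores $s$, attributes $a$, threshold $\psi$, accuracy $\eps$
\State compute $K^*$; let $\gamma$ be the $K^*$-th smallest gap of an eligible pair
\For{$\mu\in\{2^j\gamma:0\le j\le3\log_2n\}$ and $\theta\in s(U)$}
  \State list the checkpoints for $(\mu,\theta)$
  \State $V[S,k]\gets\infty$ for all checkpoints $S$ and $|k|\le\binom n2$;\quad $V[\emptyset,0]\gets0$
  \For{checkpoints $S\subsetneq S'$, by increasing $|S|$, and all $k$ with $V[S,k]<\infty$}
    \State $k'\gets k+g(S,S')$;\quad $V[S',k']\gets\min\{V[S',k'],\,V[S,k]+c(S,S')\}$
  \EndFor
  \State record a checkpoint ranking attaining $\min_{k\ge K^*}V[U,k]$, if this is finite
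\EndFor
\State $r\gets$ the cheapest recorded ranking
\State \textbf{while} $r$ has an inversion that is not eligible \textbf{do} exchange its two items
\State \textbf{while} $g(r)>K^*$ \textbf{do} exchange an adjacent inverted pair
\State \Return $r$
\end{algorithmic}
\end{algorithm}

Line~2 of Algorithm~\ref{alg:fcs} tries $O(n\log n)$ scales and shifts. For each of them, lines~3--8 find the cheapest checkpoint ranking of gain at least $K^*$. Lines~11--12 trim the best of these to a clean ranking of gain exactly $K^*$. This last step gives feasibility and unweighted optimality.

\section{Near-Optimality of FCS for the Weighted Problem}\label{sec:opt}

The analysis has four steps: $(i)$~surplus gain can be removed without raising the cost (Lemma~\ref{lem:trim}); $(ii)$~while many small-gap pairs remain ascending, one more unit of gain is cheap (Lemma~\ref{lem:marginal}), which identifies the right scale (Proposition~\ref{prop:scale}); $(iii)$~at that scale, each class can be sorted by attribute (Lemma~\ref{lem:sort}); $(iv)$~the prefixes can then be rounded to checkpoints (Lemma~\ref{lem:round}). The basic move is an exchange of two items, not necessarily adjacent.

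\begin{observation}[Effect of an exchange]\label{obs:exchange}
Let $D:=r(v)-r(u)>0$. Exchanging $u$ and $v$ changes the cost by $D\,(s(u)-s(v))$ and lowers the gain by at most $2D-1$. If $a(u)<a(v)$, it raises the gain by at least~$1$.
\end{observation}

\begin{lemma}[Trimming]\label{lem:trim}
Let $g(r)\ge k\ge0$. Lines 11--12, run with $k$ in place of $K^*$, make $O(n^2)$ exchanges and produce a clean ranking of gain $k$ and cost at most $c(r)$. Every efficient ranking is clean, there is one of each gain $0,\dots,N_\nearrow(r_s)$, and $\OPT$ is the optimum of the weighted problem.
\end{lemma}

\begin{lemma}[Marginal cost of fairness]\label{lem:marginal}
Let $r$ be efficient with gain $k$, and let $\mu>0$. If more than $2c(r)/\mu$ ascending pairs of $r$ have gap at most $\mu$, then $f(k+1)\le f(k)+C_0\mu$.
\end{lemma}

\begin{proposition}[Existence of a good scale]\label{prop:scale}
Some scale $\mu$ tried by FCS has the following properties, where $\sigma:=\lfloor\eta\OPT/\mu\rfloor$.
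\begin{enumerate}
\item[(a)] $\nu(\mu/2)\le K^*+10\,\OPT/\mu$.
\item[(b)] There is a clean ranking $r_1$ with $g(r_1)=K^*+\sigma$ and $c(r_1)\le(1+C_0\eta)\OPT$, all of whose inversions have gap at most $2C_0\mu$.
\end{enumerate}
\end{proposition}

The surplus $\sigma$ pays in advance for the gain that is lost in step $(iv)$.

\begin{lemma}[Reduction to sorted classes]\label{lem:sort}
For this $\mu$ there are a shift $\theta\in s(U)$ and a ranking $r_2$ such that:
\begin{enumerate}
\item[(a)] $r_2$ orders each class by decreasing attribute;
\item[(b)] at most $2\OPT/h$ inversions of $r_2$ join different classes, and none joins classes whose indices differ by more than $w$;
\item[(c)] $g(r_2)\ge K^*+\sigma$ and $c(r_2)\le(1+\frac32C_0\eta)\OPT$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Reduction to checkpoints]\label{lem:round}
For these $\mu$ and $\theta$, some checkpoint ranking $r_3$ has $g(r_3)\ge K^*$ and $c(r_3)\le(1+\eps)\OPT$.
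\end{lemma}

\begin{theorem}[Simultaneous guarantee for both Kemeny distances]\label{thm:main}
For every instance of Problem~\ref{prob:main} and every $\eps\in(0,1/2]$, FCS returns a feasible ranking $r_{\mathrm{FCS}}$ with
\[
|\Inv(r_{\mathrm{FCS}})|=K^*=\min_{r\text{ feasible}}|\Inv(r)|
\qquad\text{and}\qquad
c(r_{\mathrm{FCS}})\le(1+\eps)\min_{r\text{ feasible}}c(r).
\]
\end{theorem}

Appendix~\ref{app:opt} contains the proofs.

\section{Hardness of the Weighted Problem}\label{sec:hard}

We next show that Theorem~\ref{thm:main} cannot be achieved with $\eps=0$ in polynomial time, unless P${}={}$NP. The reduction passes through a \emph{placement problem}. Its input is a finite set $X\subset\mathbb Z$ of \emph{slots} and a set of \emph{tokens}. Token $u$ has a positive integer mass $m_u$, a target $t_u\in\mathbb Q$ and an attribute $a_u$, and the attributes are distinct. A \emph{placement} assigns a slot $x_u$ to each token, and tokens may share slots. Its \emph{energy} is
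\begin{equation}\label{eq:energy}
H(x):=\sum_u m_u(x_u-t_u)^2+\sum_{a_u<a_v}m_um_v\,\ind[x_u<x_v].
\end{equation}
Write $\alpha(G)$ for the independence number of a graph $G$.

\begin{lemma}[Placements encode independent sets]\label{lem:placement}
From a sufficiently large planar graph $G$ one can compute in polynomial time an integer $N\ge|V(G)|$ of polynomial magnitude, a number $H_0$, and a placement instance with
\[
\bigl|\min H-H_0+N^3\alpha(G)\bigr|\le N^2 .
\]
The total mass is $O(N^{13})$, all slots and targets are $O(N^8)$, and the targets lie in $N^{-8}\mathbb Z$.
\end{lemma}

To turn placements into rankings, we separate consecutive slots by large groups of items with very small attributes. The cost of passing these groups reproduces the quadratic term in~\eqref{eq:energy}.

\begin{theorem}[Strong NP-hardness]\label{thm:hard}
It is NP-complete to decide, given $s$, $a$ and $B$, whether some ranking has $\phi(r)=1$ and $c(r)\le B$. This holds even if the scores are distinct positive integers bounded by a polynomial in $n$. Unless P${}={}$NP, the weighted problem has no $(1+\eps)$-approximation running in time polynomial in the input size and $1/\eps$.
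\end{theorem}

Both statements are proved in Appendix~\ref{app:hard}.

\section{Comparison with Fair Bubble Sort}\label{sec:fbs}

Weighted FBS \cite[Algorithm~2]{fbs} starts from $r_s$ and makes $K^*$ steps. Each step swaps the adjacent ascending pair of smallest gap, taking the leftmost one in case of a tie. It is conjectured in \cite[Section~6]{fbs} that its output satisfies $c(r_{\mathrm{FBS}})<2\,\OPT$ whenever the scores are $1,\dots,n$.

\begin{theorem}[Approximation ratio of FBS]\label{thm:fbs}
Let the scores be $1,\dots,n$. Then $c(r_{\mathrm{FBS}})\le68\sqrt n\,\OPT$ for all attributes and thresholds. Conversely, for every large perfect square $n$ there are attributes for which $c(r_{\mathrm{FBS}})=\Omega(\sqrt n)\,\OPT$ at $\psi=1$. At $n=576$ the ratio exceeds $2.65$.
\end{theorem}

In the bad instances, much cheap gain is available at the middle of the list. FBS never collects it, because $O(\log n)$ items keep arriving there from further and further away and block it. The proof is in Appendix~\ref{app:fbs}.

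\section{Runtime}\label{sec:time}

\begin{proposition}[Runtime of FCS]\label{prop:time}
FCS uses $(1/\eps)^{O(1/\eps)}n^6$ arithmetic operations. For rational input, all numbers have bit length polynomial in the input size and $1/\eps$.
\end{proposition}

The proof is in Appendix~\ref{app:time}. The exponent of $n$ does not depend on $\eps$, so FCS is an efficient polynomial-time approximation scheme.

\section{Conclusions}

Score-weighted fair ranking under CPP has an efficient polynomial-time approximation scheme and, unless P${}={}$NP, no fully polynomial one. The scheme keeps both the fairness constraint and unweighted optimality. The greedy rule, in contrast, loses a factor of order $\sqrt n$ even for equally spaced scores.

\paragraph{Limitations.}
$(i)$~The constants in FCS are very large. It settles the approximability of the problem but is not a practical replacement for FBS, and we report no experiments.
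$(ii)$~Our reduction uses unevenly spaced scores, so the exact complexity for the scores $1,\dots,n$ remains open.
$(iii)$~We treat a single attribute with distinct values.

\appendix

\section{Proofs of Section~\ref{sec:opt}}\label{app:opt}

\subsection{Proofs of structural lemmas}

\begin{proof}[Proof of Observation~\ref{obs:exchange} (Effect of an exchange)]
An adjacent swap changes $c(r)$ and $\sum_x s(x)r(x)$ by the same amount. The two quantities therefore differ by a constant, which gives the cost formula. (For integer scores this identity is equivalent to \cite[Lemma~4]{fbs}. It also holds with tied scores.)

Only $2D-1$ pairs change order, which bounds the loss of gain. Let $a(u)<a(v)$. The pair $\{u,v\}$ stops being ascending. For an item $x$ ranked between $u$ and $v$, the number of ascending pairs among $\{u,x\}$ and $\{x,v\}$ drops from $2$ to $0$ if $a(u)<a(x)<a(v)$, and stays $1$ otherwise.
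\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim} (Trimming)]
In an inversion that is not eligible, the earlier item has both the smaller score and the smaller attribute. By Observation~\ref{obs:exchange}, exchanging the two items lowers the cost and raises the gain. So efficient rankings are clean, and line~11 reaches a clean ranking after $O(n^2)$ steps. Every ranking other than $r_s$ has an adjacent inverted pair. Undoing it keeps a clean ranking clean, lowers the cost, and lowers the gain by exactly $1$. This proves the first claim.

Trimming a ranking that attains $f(k)$ gives an efficient ranking of gain $k$. For $k=K^*$ this ranking is feasible. Since all feasible rankings have gain at least $K^*$, it is optimal.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:marginal} (Marginal cost of fairness)}

\begin{proof}
\emph{Step 1: a window with few outliers.} Define
\[
\ell^+(u):=\sum_{r(x)>r(u)}\bigl(s(x)-s(u)\bigr)^+,\qquad
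\ell^-(v):=\sum_{r(x)<r(v)}\bigl(s(v)-s(x)\bigr)^+ .
\]
Each of $\ell^+$ and $\ell^-$ sums to $c(r)$ over $U$. For fixed $u$, at most $\ell^+(u)/\mu$ later items $v$ satisfy $\mu\,(r(v)-r(u))<\ell^+(u)$, and likewise for fixed $v$ and $\ell^-(v)$. These conditions cover at most $2c(r)/\mu$ pairs. So there is an ascending pair $u,v$ of gap at most $\mu$ with
\[
D:=r(v)-r(u)>0,\qquad \ell^+(u)\le\mu D,\qquad \ell^-(v)\le\mu D.
\]
As $r$ is clean, $0<s(u)-s(v)\le\mu$. If $D<32$, exchanging $u$ and $v$ proves the lemma. Assume $D\ge32$, and let $u=x_0,x_1,\dots,x_D=v$ be the items from $u$ to $v$ in ranking order. Call the position $i$, and its item, \emph{typical} if
\[
s(v)-64\mu\le s(x_i)\le s(u)+64\mu .
\]
By the bounds on $\ell^+(u)$ and $\ell^-(v)$, at most $D/32$ positions are not typical.

\emph{Step 2: gaining $D/4$ is cheap.} At least $D-1-D/32\ge D/2$ typical items lie strictly between $u$ and $v$. Each has attribute above $a(u)$ or below $a(v)$. If at least $D/4$ have attribute above $a(u)$, exchange $u$ with each of these in turn, from left to right. Otherwise at least $D/4$ have attribute below $a(v)$, and we exchange $v$ with each of those, from right to left. Each exchange gains at least $1$ and costs at most $65\mu$ times its distance, and the distances add up to at most $D$. We obtain a ranking $r^+$ in which only typical items have moved, with
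\begin{equation}\label{eq:buy}
g(r^+)\ge k+D/4,\qquad c(r^+)\le c(r)+65\mu D .
\end{equation}

\emph{Step 3: outliers lie near the ends.} We claim that
\begin{equation}\label{eq:outliers}
s(x_i)\le s(u)+1104\mu\ \text{ for } i\ge D/8,\qquad
s(x_i)\ge s(v)-1104\mu\ \text{ for } i\le7D/8 .
\end{equation}
Suppose the first inequality fails at $i$. Then $x_i$ is not typical, so it is still at position $i$ in $r^+$. The interval $[i-D/8,\,i-D/16]$ contains at least $\lfloor D/16\rfloor>D/32$ positions, so it contains a typical position $i'$. In $r^+$ this position holds a typical item. Exchange that item with $x_i$. The gain drops by less than $D/4$, and the cost drops by more than $(D/16)\cdot1040\mu=65\mu D$. By~\eqref{eq:buy}, the result has gain at least $k$ and cost below $c(r)$, contradicting efficiency.

The second inequality follows by symmetry: reversing all positions while negating scores and attributes preserves cost and gain, and interchanges the roles of $u$ and $v$.

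\emph{Step 4: a cheap adjacent swap.} Choose an integer $m\in[3D/8,5D/8]$. Either $a(x_m)>a(u)$ or $a(x_m)<a(v)$, and by the same symmetry we may assume the former. Let $j<m$ be the largest index with $a(x_j)\le a(u)$. Then $x_{j+1},\dots,x_m$ have attributes above $a(u)$, so the adjacent pair $x_j,x_{j+1}$ is ascending. By~\eqref{eq:outliers}, the items $x_{j+1},\dots,x_m$ have scores at least $s(u)-1105\mu$.

We show that $s(x_j)\le s(u)+2210\mu$. This is clear for $j=0$, and it follows from~\eqref{eq:outliers} for $j\ge D/8$. Otherwise $1\le j$ and $3j\le m$. Starting from $r$, exchange $u$ with $x_j$, and then move $u$ past $x_{j+1},\dots,x_{3j}$ by adjacent swaps. The gain changes by at least $-(2j-1)+2j>0$. The cost changes by at most $j\,(s(u)-s(x_j))+2j\cdot1105\mu$. By efficiency this quantity is non-negative, which is the required bound.

Swapping $x_j$ and $x_{j+1}$ in $r$ thus gains $1$ and costs at most $2210\mu+1105\mu=C_0\mu$.
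\end{proof}

\subsection{Proof of Proposition~\ref{prop:scale} (Existence of a good scale)}

\begin{proof}
An efficient ranking of gain $K^*$ inverts $K^*$ eligible pairs, so $\OPT\ge\gamma$. For an upper bound, cut $r_s$ wherever consecutive scores differ by more than $\gamma$, and sort each piece by decreasing attribute. The result is clean, inverts every eligible pair of gap at most $\gamma$, and has no inversion of gap above $n\gamma$. Hence $\OPT\le n^3\gamma/2$.

Let $\mu$ be the least number of the form $2^j\gamma$, $j\in\mathbb Z$, such that
\begin{equation}\label{eq:scale}
\mu>\OPT\qquad\text{or}\qquad \nu(\mu)>K^*+5\,\OPT/\mu .
\end{equation}
No $\mu<\gamma$ satisfies~\eqref{eq:scale}, so $\mu$ exists and $j\ge0$. Since $\mu/2$ fails~\eqref{eq:scale}, we get property (a) and $\mu\le2\OPT\le n^3\gamma$. In particular FCS tries $\mu$.

If $\mu>\OPT$, then $\sigma=0$. An efficient ranking of gain $K^*$ then satisfies (b), because each of its inversions has gap at most $\OPT$.

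Otherwise the second condition in~\eqref{eq:scale} holds, and $K':=K^*+\sigma<\nu(\mu)$. We claim that
\begin{equation}\label{eq:lip}
f(k+1)\le f(k)+C_0\mu\qquad\text{for all integers }k<K'.
\end{equation}
This is trivial for $k<0$. Let $0\le k<K'$ and assume it for all smaller values. Then $f(k)\le\OPT+C_0\mu\sigma\le2\OPT$. An efficient ranking of gain $k$ is clean, so the number of its ascending pairs of gap at most $\mu$ is at least
\[
\nu(\mu)-k>4\,\OPT/\mu\ge2f(k)/\mu .
\]
Lemma~\ref{lem:marginal} completes the induction.

Let $r_1$ be efficient with gain $K'$. By~\eqref{eq:lip}, $c(r_1)\le\OPT+C_0\mu\sigma\le(1+C_0\eta)\OPT$. Suppose $r_1$ inverts a pair of gap $t$ whose items are $D$ positions apart. Exchanging them shows that $f(K'-2D)\le f(K')-Dt$. On the other hand,~\eqref{eq:lip} gives $f(K')-f(K'-2D)\le2DC_0\mu$. Hence $t\le2C_0\mu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sort} (Reduction to sorted classes)}

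\begin{proof}
For $\theta$ uniform in $[0,h)$, a pair of gap $t$ is split between two classes with probability at most $t/h$. So for some $\theta$, at most $c(r_1)/h\le2\OPT/h$ inversions of $r_1$ join different classes. Increase $\theta$ until some $s(u)-\theta$ is a multiple of $h$. This changes no class. Replacing $\theta$ by $s(u)$ then only translates the class indices, so we may take $\theta\in s(U)$. Every inversion of $r_1$ has gap at most $2C_0\mu\le wh$, so the indices of its classes differ by at most $w$.

Obtain $r_2$ from $r_1$ by sorting each class by decreasing attribute within the positions that it occupies. The number of inversions between two given classes depends only on these positions. This proves (a) and (b).

\emph{Gain.} Within a class, $r_2$ inverts exactly the eligible pairs. Now let $v\in Q_i$ precede $u\in Q_j$ in $r_2$, where $i<j$, and put $p:=r_2(v)$. Let $v'$ be the item of $Q_i$ of smallest attribute among the first $p$ positions of $r_1$. Let $u'$ be the item of $Q_j$ of largest attribute among the remaining positions of $r_1$. Sorting gives $a(v)\ge a(v')$ and $a(u)\le a(u')$. Since $r_1$ is clean, $a(v')>a(u')$. So $\{u,v\}$ is eligible, and $r_2$ is clean. Write $I_1:=\Inv(r_1)$ and $I_2:=\Inv(r_2)$. Then $I_2$ contains $I_1$ within each class, and the two sets have equal size between any two classes. Hence $g(r_2)=|I_2|\ge|I_1|=K^*+\sigma$.

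\emph{Cost.} Gaps within a class are below $h$, and any two gaps between the same two classes differ by less than $2h$. Therefore
\[
c(r_2)-c(r_1)\le2h\,|I_2\setminus I_1|.
\]
At most $2c(r_2)/\mu$ pairs of $I_2$ have gap above $\mu/2$. At most $4\OPT/\mu$ pairs of $I_1$ have gap above $\mu/2$, so $I_1$ contains at least $K^*-4\OPT/\mu$ eligible pairs of gap at most $\mu/2$. By Proposition~\ref{prop:scale}(a), it omits at most $14\,\OPT/\mu$ such pairs. Thus
\[
c(r_2)\le c(r_1)+4\eta\,c(r_2)+28\eta\,\OPT,
\]
which gives
\[
c(r_2)\le\Bigl(1+\frac{(C_0+32)\eta}{1-4\eta}\Bigr)\OPT\le\bigl(1+\tfrac32C_0\eta\bigr)\OPT.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round} (Reduction to checkpoints)}

\begin{proof}
Let $r_0$ list the classes by decreasing index, each by decreasing attribute. The rankings $r_0$ and $r_2$ disagree exactly on the inversions of $r_2$ that join different classes. Let $A_p$ and $B_p$ be the sets of the first $p$ items of $r_2$ and $r_0$, respectively. The displacement of an item is at most the number of disagreeing pairs that contain it, so Lemma~\ref{lem:sort}(b) gives
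\begin{equation}\label{eq:foot}
\sum_{p=1}^n|A_p\triangle B_p|=\sum_u|r_2(u)-r_0(u)|\le4\,\OPT/h .
\end{equation}

\emph{Rounding the prefixes.} For an integer $x\ge0$, let $\langle x\rangle$ be the largest element of $\mathcal G$ not exceeding $x$. This map is non-decreasing, and $0\le x-\langle x\rangle\le\delta x$. For $p\in[n]$, let $Q_{i(p)}$ be the class of the $p$-th item of $r_0$. Define $S_p$ by taking from each class $Q_j$ its items of largest attribute, in number
\[
|S_p\cap Q_j|=
\begin{cases}
\langle\,|A_p\cap Q_j|\,\rangle & j<i(p),\\
|A_p\cap Q_j| & j=i(p),\\
|Q_j|-\langle\,|Q_j\setminus A_p|\,\rangle & j>i(p).
\end{cases}
\]
Items of $B_p\setminus A_p$ lie in classes of index at least $i(p)$, and items of $A_p\setminus B_p$ lie in classes of index at most $i(p)$. These two sets have equal size, and the second precedes the first in $r_2$. By Lemma~\ref{lem:sort}(b), neither meets a class $Q_j$ with $|j-i(p)|>w$. Hence $S_p$ is a checkpoint with pivot $Q_{i(p)}$.

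As $p$ grows, $i(p)$ does not increase, so a fixed class passes through the three cases in the order shown. Each expression is non-decreasing in $p$ and is at most the next one. Therefore $S_0:=\emptyset\subseteq S_1\subseteq\dots\subseteq S_n=U$. Let $r_3$ be the checkpoint ranking of this chain.

\emph{Few pairs change order.} The quantities that were rounded count disjoint parts of $A_p\triangle B_p$. With Lemma~\ref{lem:sort}(a), this gives $|S_p\triangle A_p|\le\delta\,|A_p\triangle B_p|$. Let $\pi(u)$ be the least $p$ with $u\in S_p$, and put $e(u):=|\pi(u)-r_2(u)|$. By~\eqref{eq:foot},
\[
\sum_u e(u)=\sum_p|S_p\triangle A_p|\le4\delta\,\OPT/h .
\]
Suppose $u$ precedes $v$ in $r_2$ and follows it in $r_3$. Then $\pi(u)\ge\pi(v)$, so $r_2(v)-r_2(u)\le e(u)+e(v)$. Charge the pair to its item $x$ with the larger value of $e$. The other item is within $2e(x)$ positions of $x$ in $r_2$, so $x$ receives at most $4e(x)$ charges. The number of pairs on which $r_2$ and $r_3$ disagree is thus at most $16\delta\,\OPT/h=\eta\OPT/\mu$. Being an integer, it is at most $\sigma$. Hence $g(r_3)\ge g(r_2)-\sigma\ge K^*$.

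\emph{Cost.} For every inversion of $r_3$, some checkpoint contains its lower-scored item but not its higher-scored one. If the pivot is $Q_i$, the class of the former has index at least $i-w$, and the class of the latter has index at most $i+w$. So the gap is at most $(2w+1)h\le(4C_0+3)\mu$. Therefore
\[
c(r_3)\le c(r_2)+(4C_0+3)\mu\sigma\le\bigl(1+(\tfrac{11}2C_0+3)\eta\bigr)\OPT\le(1+\eps)\OPT.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Simultaneous guarantee)}

\begin{proof}
After line~7, $V[U,k]$ is the least cost of a checkpoint ranking of gain $k$. By Lemma~\ref{lem:round}, the ranking chosen in line~10 exists, has gain at least $K^*$, and costs at most $(1+\eps)\OPT$. By Lemma~\ref{lem:trim}, the output costs no more, is clean, and has gain exactly $K^*$. So it is feasible and has $K^*$ inversions. Every feasible $r$ has $|\Inv(r)|\ge g(r)\ge K^*$ and $c(r)\ge\OPT$.
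\end{proof}

\section{Proofs of Section~\ref{sec:hard}}\label{app:hard}

We use three published facts. Deciding whether $\alpha(G)\ge\kappa$ is NP-complete for planar graphs $G$~\cite{gjs}. A planar graph has a crossing-free straight-line drawing on a grid of polynomial size, computable in polynomial time~\cite{fpp}. Subdividing an edge twice raises the independence number by exactly one~\cite{poljak}.

\subsection{Proof of Lemma~\ref{lem:placement} (Placements encode independent sets)}

\begin{proof}
\emph{Step 1: a layered subdivision.} Take a straight-line drawing of $G$, sheared so that the vertices have distinct heights. Draw a horizontal line through each vertex, and one more between any two consecutive such lines. Number these \emph{levels} from the top. A \emph{node} is a point where a level meets the drawing. A \emph{wire} is a piece of an edge between consecutive levels. It is \emph{outgoing} at its upper node and \emph{incoming} at its lower node.

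Give every node one \emph{switch}. On each edge of $G$, choose one interior node and give it a second switch. Let $G'$ be the following graph on the wires and switches. At each node, the incoming wires are adjacent to the first switch, the outgoing wires are adjacent to the last switch, and two switches of the same node are adjacent. Then $G'$ arises from $G$ by subdividing every edge an even number of times. So, with $N:=|V(G')|$,
\begin{equation}\label{eq:alpha}
\alpha(G')=\alpha(G)+(N-|V(G)|)/2 .
\end{equation}
There are at most $N$ nodes and at most $2N$ levels. All estimates below are for large $N$.

\emph{Step 2: slots and masses.} If the $j$-th node from the left on level $k$ has $d\in\{1,2\}$ switches, give it the slots
\[
kN^7+(3j+i)N^3,\qquad i=0,\dots,d .
\]
Distinct slots are at least $N^3$ apart, and the slots of level $k$ are within $O(N^4)$ of $kN^7$. There are three kinds of tokens, each with one or two \emph{home} slots.
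\begin{itemize}
\item A wire $u$ has mass $1$. Its homes are the last slot $p_u$ of its upper node and the first slot $q_u$ of its lower node.
\item The $i$-th switch $u$ of a node has mass $N^3$. Its homes $p_u<q_u$ are slots $i-1$ and $i$ of that node.
\item Each node has two \emph{posts} of mass $N^{12}$. The home of the \emph{high} post is the first slot of the node, and the home of the \emph{low} post is the last slot.
\end{itemize}
The wires and switches have total mass at most $N^4$. All tokens together have mass $O(N^{13})$.

\emph{Step 3: attributes.} Order the tokens attached to one node as follows:
\[
\text{low post}<\text{incoming wires}<\text{switches, first to last}<\text{outgoing wires}<\text{high post}.
\]
Among the incoming wires, and among the outgoing wires, let attributes decrease from left to right. On a level, let all tokens of a node exceed all tokens of the nodes to its right. This defines a linear order for each level. Two levels share tokens only if they are consecutive, and then they share the wires between them. These wires do not cross, so the two orders agree on them. Two linear orders that agree on their common elements have a common linear extension. Adding the levels one at a time therefore gives a single order on all tokens, and we take it as the attribute order.

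Call $m_um_v\ind[x_u<x_v]$, for $a_u<a_v$, the \emph{pair term} of $u$ and $v$. If the posts of a level are at home, their attributes decrease as their slots increase. So we have:
\begin{enumerate}
\item[(P)] The pair terms among the posts of that level vanish. A wire or switch $u$ that is attached to a node of that level has no pair term with these posts if it is in a slot of that node. In any other slot, it has a pair term $m_uN^{12}$ with one of the two posts of that node.
\end{enumerate}

\emph{Step 4: targets.} Call a placement \emph{canonical} if every token is at a home. For a wire or switch $u$ in such a placement, put $y_u:=0$ if $x_u=p_u$ and $y_u:=1$ if $x_u=q_u$. If $u,v$ are adjacent in $G'$, name them so that $q_u=p_v$. Then $a_u<a_v$, and their pair term is $m_um_v(1-y_u+y_uy_v)$. If a switch $u$ is not adjacent to a wire or switch $v$, then no home of $v$ lies in $[p_u,q_u]$, so their pair term depends only on $y_v$. A pair term involving a post depends on at most one variable. Hence all pair terms, except those between two wires, add up to
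\[
b_0+\sum_u b_uy_u+\sum_{uv\in E(G')}m_um_v\,y_uy_v ,
\]
with computable coefficients that do not depend on the targets. For a wire, $|b_u|=O(N^{13})$. For a switch, the posts contribute nothing to $b_u$, so $|b_u|\le N^3\cdot N^4$.

The target of a post is its home. For a wire or switch, let $t_u$ be a multiple of $N^{-8}$ nearest to the solution $t$ of
\[
b_u+m_u(q_u-p_u)(p_u+q_u-2t)=-N^3 .
\]
At $t=t_u$, the left side equals $b_u$ plus the coefficient of $y_u$ in $m_u(x_u-t_u)^2$. Rounding changes it by at most $m_u(q_u-p_u)N^{-8}\le1$. The distance from $t_u$ to $(p_u+q_u)/2$ is $O(N^6)$ for a wire and $O(N)$ for a switch. The pair terms between wires total at most $\binom N2$. So there is a computable constant $H_1$ such that every canonical placement has energy within $N^2$ of
\[
H_1+\sum_{uv\in E(G')}m_um_v\,y_uy_v-N^3\sum_u y_u .
\]
Every edge of $G'$ contains a switch, so its coefficient is at least $N^3$. If an edge has $y_u=y_v=1$, resetting $y_u$ to $0$ therefore does not increase this expression. Its minimum is thus $H_1-N^3\alpha(G')$. By~\eqref{eq:alpha}, it remains to show that every minimum-energy placement is canonical.

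\emph{Step 5: optimal placements are canonical.} Fix a minimum-energy placement.

(i) \emph{Every token is on the level of one of its homes.} Otherwise, moving the token $u$ to a home lowers its quadratic term by $\Omega(m_uN^{14})$ and changes its pair terms by $O(m_uN^{13})$. The remaining moves keep every token on its level, so they do not affect pair terms between tokens on different levels.

(ii) \emph{Every post is at home.} Otherwise, send all posts home at once. By (P), the pair terms between posts do not increase. Each post that moves saves at least $N^{12}\cdot N^6$ in its quadratic term, and it adds at most $N^{12}\cdot N^4$ in pair terms with wires and switches.

(iii) \emph{Every switch is at a home.} Its homes are at distance $(\frac12+o(1))N^3$ from its target, and all other slots are at distance at least $(\frac32-o(1))N^3$. So moving it home saves at least $N^3\cdot N^6$. By (P), the move adds at most $N^3\cdot N^4$.

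(iv) \emph{Every wire is at a home.} Suppose it is not in a slot of its own node on its current level. By (P), moving it to its home on that level saves at least $N^{12}$ in pair terms with posts. The move adds $O(N^7\cdot N^4)$ to its quadratic term and at most $N^4$ to the other pair terms. So the wire is in a slot of its node. Among these slots its home is the nearest to its target, and its quadratic term is smaller there by $\Omega(N^7\cdot N^3)$, while its pair terms differ by at most $N^4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard} (Strong NP-hardness)}

\begin{proof}
Membership in NP is clear. Start from the placement instance of Lemma~\ref{lem:placement}, with slots $\xi_0<\dots<\xi_L$. We temporarily allow tied and negative scores.

\emph{Step 1: from placements to penalized rankings.} Put $\lambda:=N^{35}$ and $\zeta_i:=(\xi_{i-1}+\xi_i)/2$. For each token $u$, create a group of $m_u$ items with score $-t_u$. For each $i\in[L]$, create a group of $2\lambda(\xi_i-\xi_{i-1})$ items with score $\lambda-\zeta_i$, called \emph{wall} $i$. Choose distinct attributes so that each group is an interval in the attribute order. The token groups follow the order of the tokens. The walls lie below all token groups, with attributes decreasing in $i$. Consider
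\[
\Phi(r):=c(r)+\lambda N_\nearrow(r).
\]

Some minimizer of $\Phi$ keeps each group contiguous and sorted by decreasing attribute. To see this, fix a group and the order of all other items. The contribution of the pairs between a member and the outsiders depends only on which outsiders precede the member, and it does so in the same way for all members. Move all members next to one with the least contribution, and sort them. Pairs inside the group now contribute $0$, so $\Phi$ has not increased, and no contiguous group has been split. Repeat this for every group.

By Observation~\ref{obs:exchange}, the walls appear in the order $1,\dots,L$ in every minimizer. A ranking of this form defines a placement, with $x_u:=\xi_i$ if exactly $i$ walls precede group $u$, and every placement arises in this way.

An item of token $u$ and an item of wall $i$ contribute $\lambda-\zeta_i+t_u>0$ to $\Phi$ if the token item comes first, and $\lambda$ otherwise. So moving group $u$ past wall $i$ changes the contribution of these pairs by
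\[
2\lambda m_u(\xi_i-\xi_{i-1})(\zeta_i-t_u)=\lambda m_u\bigl[(\xi_i-t_u)^2-(\xi_{i-1}-t_u)^2\bigr].
\]
The number of ascending pairs of token items is at least the second sum in~\eqref{eq:energy}, with equality if the groups in each slot are sorted by decreasing attribute. The gaps between token items total $O(N^{26}\cdot N^8)$, which is at most $\lambda$. Hence, for a computable constant $\Phi_0$,
\[
0\le(\min\Phi-\Phi_0)/\lambda-\min H\le1 .
\]

\emph{Step 2: distinct integer scores.} Let $n_0$ be the number of items. Multiply all scores and the multiplier $\lambda$ by $2N^8n_0^3$, leaving the groups unchanged, and call the new multiplier $\Lambda$. Then add the numbers $1,\dots,n_0$ to the scores, one per item. The scores are now distinct integers, and the additions change the cost of any ranking by at most $n_0^3\le\Lambda$. Let
\[
\Psi:=\min_r\bigl(c(r)-\Lambda g(r)\bigr)
\]
in this instance. By Step~1 and Lemma~\ref{lem:placement}, there is a computable $\Psi_0$ with
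\begin{equation}\label{eq:psi}
\bigl|\Psi/\Lambda-\Psi_0+N^3\alpha(G)\bigr|\le N^2+2 .
\end{equation}
By Observation~\ref{obs:exchange}, the minimum $\Psi$ is attained by a clean ranking.

\emph{Step 3: from the penalty to a gain constraint.} Put $K:=\binom{n_0}2$. Append $K$ new eligible pairs of gap $\Lambda$, each lying below all earlier items in both score and attribute. No other eligible pair is created. A clean ranking of gain $K$ therefore consists of a clean ranking of the old items, of some gain $k\in[0,K]$, followed by the new pairs, $K-k$ of which are swapped. By Lemma~\ref{lem:trim},
\[
f(K)=\Psi+\Lambda K\le\Lambda K .
\]

\emph{Step 4: perfect fairness.} Let $n_1:=n_0+2K$ be the current number of items. Append $3n_1$ further items, each with a score $\Lambda K+1$ below all previous scores, so that $n=4n_1$. A ranking of cost at most $\Lambda K$ inverts no pair containing such an item, so $f(K)$ is unchanged.

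An item appended below $i$ others can be given an attribute that creates any number of eligible pairs from $0$ to $i$. So we can create any number from $0$ to $\binom n2-\binom{n_1}2$ in total. Since $\frac12\binom n2=n_1(4n_1-1)\ge\binom{n_1}2+K$, we can arrange that $N_\nearrow(r_s)=\frac12\binom n2+K$. Then $\Delta_0=2K$, and $\psi=1$ gives $\Delta^*=0$ and $K^*=K$. Finally, translate the scores to make them positive.

The instance has polynomial size and polynomially bounded scores, and $\OPT=\Psi+\Lambda K$. By~\eqref{eq:psi},
\[
\alpha(G)\ge\kappa\iff\OPT\le\Lambda\bigl(K+\Psi_0-N^3(\kappa-\tfrac12)\bigr).
\]
This proves NP-hardness. On these instances all costs are integers bounded by a polynomial $M(n)$. A $(1+\eps)$-approximation with $\eps=1/(2M(n))$ would therefore be exact, which gives the last claim.
\end{proof}

\section{Proofs of Section~\ref{sec:fbs}}\label{app:fbs}

FBS swaps only ascending pairs, so it never swaps a pair twice. Thus every ranking it visits is clean, and its set of inversions only grows.

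\subsection{Proof of Theorem~\ref{thm:fbs} (Lower bound)}

\begin{proof}
\emph{The instance.} Let $n=q^2$, $m=\binom{q+1}2$ and $m'=\binom q2$. Write $r_s$ as
\[
L_m,\dots,L_2,L_1,\ R_1,R_2,\dots,R_{m'} .
\]
The gap between $L_i$ and $R_j$ is $i+j-1$. Call an index $t$ \emph{special} if it is a power of two with $2\le t\le m'$. Let the attributes increase through the following four lists in turn: the special $L_t$ by decreasing index, the other $L_i$ by increasing index, the non-special $R_i$ by decreasing index, and the special $R_t$ by increasing index.

All $mm'$ pairs across the two sides are eligible. A pair within a side is eligible exactly when its larger index is special, so there are $K_0:=2\sum_{t\text{ special}}(t-1)\le2n$ such pairs. Since $(m-m')^2=m+m'$, we have $mm'=\binom m2+\binom{m'}2$, and hence $\Delta_0=2K_0$. So $\psi=1$ gives $K^*=K_0$.

\emph{The run of FBS.} Call a special item \emph{finished} once it has been swapped with all items of smaller index on its side. Before each step, let $t$ be the least special index for which $L_t$ or $R_t$ is unfinished. We show by induction that the step swaps a pair within one side, of gap at most $t-1$. Note that $t$ exists as long as fewer than $K_0$ swaps have been made.

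Since $t$ never decreases, all earlier swaps had gap at most $t-1$. An eligible pair within a side, with one index above $t$ and one at most $t$, has gap at least $2t-t=t$. So no such pair has been swapped. Hence $L_1,\dots,L_t$ fill the last $t$ positions of the left side, and $R_1,\dots,R_t$ fill the first $t$ positions of the right side. The only adjacent pair across the sides is the central one, say $L_i,R_j$. We have $i,j\ge t/2$, because either $t=2$ or both $L_{t/2}$ and $R_{t/2}$ are finished. So the central gap is at least $t-1$.

If $L_t$ is unfinished, it is immediately followed by a left item of smaller index. This pair is ascending, has gap at most $t-1$, and lies to the left of the central pair. If $L_t$ is finished, then $i=t$ and the central gap is at least $t$. In that case $R_t$ is unfinished, and it forms an ascending pair of gap at most $t-1$ with its predecessor. In both cases FBS chooses a non-central pair of gap at most $t-1$, which completes the induction.

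\emph{The ratio.} FBS therefore inverts exactly the $K_0$ eligible pairs within the sides. The largest special index exceeds $m'/2$, so
\[
c(r_{\mathrm{FBS}})=\sum_{t\text{ special}}t(t-1)=\Omega(n^2).
\]
On the other hand, let $z:=\lceil\sqrt{K_0}\rceil$, which is at most $m'$ for large $n$. In $r_s$, move the block $R_1,\dots,R_z$ in front of the block $L_z,\dots,L_1$. This gains $z^2\ge K^*$ and costs $\sum_{i,j\le z}(i+j-1)=z^3$. Hence $\OPT\le z^3=O(n^{3/2})$.

For $n=576$ we have $m'=276$, the special indices are $2,4,\dots,256$, $K_0=1004$ and $z=32$. Then $c(r_{\mathrm{FBS}})=86870$ and $\OPT\le32768$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fbs} (Upper bound)}

\begin{proof}
Label each item by its position in $r_s$, so that gaps are differences of labels. Let $E(t)$ and $E^*(t)$ be the numbers of inversions of gap above $t$ in $r_{\mathrm{FBS}}$ and in an efficient ranking of gain $K^*$. Let $T<n$ be the largest gap that FBS swaps. We claim that
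\begin{equation}\label{eq:tail}
E^*(t)\ge E(t)/2\qquad\text{for all integers }0\le t\le t_0:=\lfloor\sqrt T/34\rfloor .
\end{equation}
For $t=0$, both $E^*(0)$ and $E(0)$ equal $K^*$. Let $1\le t\le t_0$, and let $r$ be the ranking just before a swap of gap $T$. All adjacent ascending pairs of $r$ have gap at least $T$; let $b$ be their number. Let $e(u)$ count the inversions of $r$ that contain $u$ and have gap above $t$. Then $\sum_ue(u)\le2E(t)$ and $|r(u)-u|\le t+e(u)$.

If $x<y$ form an adjacent ascending pair of $r$, every item with a label between $x$ and $y$ is inverted with $x$ or with $y$. So $e(x)+e(y)\ge T-1-2t\ge T/2$. Each item lies in at most two adjacent pairs, and hence $b\le8E(t)/T$.

Now count the ascending pairs $u<v\le u+t$ of $r$. At most $E(t)/(8t)$ items have $e\ge16t$, and they lie in at most $E(t)/4$ of these pairs. In any other such pair, both items are displaced by less than $17t$. Moreover, the pair encloses an adjacent ascending pair at positions $p,p+1$, with $r(u)\le p<r(v)$. This forces $p-18t<u<p+17t$, so each $p$ accounts for at most $35t^2$ pairs. The total is at most
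\[
\frac{E(t)}4+35t^2b\le\Bigl(\frac14+\frac{280}{34^2}\Bigr)E(t)\le\frac{E(t)}2 .
\]
Every eligible pair of gap at most $t$ is ascending in $r$ or inverted in $r_{\mathrm{FBS}}$. Hence $\nu(t)\le E(t)/2+K^*-E(t)$. Since $E^*(t)\ge K^*-\nu(t)$, this proves~\eqref{eq:tail}.

Finally, $E$ is non-increasing and $c(r_{\mathrm{FBS}})=\sum_{t=0}^{T-1}E(t)$, so
\[
\OPT=\sum_{t\ge0}E^*(t)\ge\frac12\sum_{t=0}^{t_0}E(t)\ge\frac{t_0+1}{2T}\,c(r_{\mathrm{FBS}})\ge\frac{c(r_{\mathrm{FBS}})}{68\sqrt n}.\qedhere
\]
\end{proof}

\section{Proof of Section~\ref{sec:time}}\label{app:time}

\begin{proof}[Proof of Proposition~\ref{prop:time} (Runtime of FCS)]
Let $\Gamma:=|\mathcal G\cap[0,n]|=O(\eps^{-2}\ln n)$. A checkpoint is specified by its pivot class together with the number of items it takes from that class, which gives at most $2n$ choices, and by $2w$ elements of $\mathcal G\cap[0,n]$. So there are at most $2n\Gamma^{2w}$ checkpoints. For each pair of them, testing inclusion, computing $c(S,S')$ and $g(S,S')$, and updating the table take $O(n^2)$ operations. There are $O(n\ln n)$ choices of $(\mu,\theta)$, and lines~11--12 take $O(n^4)$ operations. The total is $O(n^5\,\Gamma^{4w}\ln n)$.

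Since $n=e^{\ln n}\ge(\ln n)^k/k!$ for every $k$, we have $(\ln n)^{4w+1}\le(4w+1)!\,n$. As $w=O(1/\eps)$, the total is $(1/\eps)^{O(1/\eps)}n^6$. Every finite table entry is a sum of at most $n^2$ gaps. The class indices and the $O(\eps^{-2}\ln n)$ powers of $1+\delta$ needed for $\mathcal G$ also have polynomial bit length.
\end{proof}

\end{document}
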